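# How Long Does a Sample Last? A Trichotomy for Learning Under Performativity

Claude

*Autonomous unpublished manuscript*

## Abstract

An institution draws a sample once, deploys a model, watches the sample react, and retrains. For how many rounds does this sample remain informative about a population that reacts as well? We show that the answer is governed by the signs of the feedback loops, however strong they are. To stay accurate for $T$ rounds, $\Theta(\log T)$ units are needed if there is no loop. If all loops are self-fulfilling, the number lies between $(\log T)^{3-o(1)}$ and $O(\log^4T)$. A single self-negating loop raises it to $\sqrt T$, up to logarithms. No continuity, contraction or fading memory is assumed.

The main result is the self-fulfilling case. There, ordinary retraining can build an empirical echo chamber within $O(n)$ rounds on $n$ units. We give a simple randomized rule that prevents this for $\exp(\Omega(n^{1/4}))$ rounds. The exponent $1/4$ is optimal among rules that use only the current sample and a random seed.

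## 1 Introduction

Deployed predictions alter the data on which later models are trained (Perdomo et al., 2020; Brown et al., 2022). Rodemann et al. (2026) drew attention to a statistical consequence. If the training sample is drawn only once, its members keep reacting to models fitted to those very members. The sample may then confirm predictions that fail on everyone else, which they call an *empirical echo chamber*.

Their generalization bounds assume a Lipschitz transition map. They grow exponentially in the number of rounds when feedback is strong, and they vanish only if the reacting fraction of the sample vanishes. This leaves their basic question open: under which kinds of strong performativity can one keep learning from the same sample?

Adaptive data analysis gives a generic answer. With fresh noise in each round, $n$ units support about $n^2$ rounds (Dwork et al., 2015a; Bassily et al., 2016). Against unrestricted feedback nothing does better (Steinke and Ullman, 2015). We show that this barrier is caused by self-negation. Self-fulfilling feedback, although it creates echo chambers, can be neutralized at polylogarithmic cost.

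### 1.1 Summary of Contributions

We record in a signed graph which predictions raise or lower which outcomes, and classify all such graphs (Theorem 3.11).

| Feedback loops | Units needed for $T$ rounds | Rounds supported by $n$ units |
|---|---|---|
| None | $\Theta(\log T)$ | $e^{\Theta(n)}$ |
| Only self-fulfilling | from $(\log T)^{3-o(1)}$ to $O(\log^4T)$ | from $e^{\Omega(n^{1/4})}$ to $e^{O(n^{1/3}\log n)}$ |
| At least one self-negating | $\sqrt T$, up to logarithms | $n^2$, up to logarithms |

The first row is elementary, and the last reduces to known results. Our main contribution is the middle row.

- Theorem 3.5 converts any i.i.d. guarantee for an order-preserving learner into a guarantee under self-fulfilling performativity, valid in all rounds simultaneously. Corollaries cover strongly convex losses, all VC classes, and the inferential gap of Rodemann et al.
- Theorem 3.9 shows that self-fulfilling feedback has an unavoidable price. For memoryless learners it matches Theorem 3.5, giving sample complexity $(\log T)^{4-o(1)}$.

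### 1.2 Running Examples

**(A) Credit scoring.** A lender follows a panel of borrowers. Higher default forecasts lead to worse terms, which lead to more defaults. Terms jump at cutoffs and debt accumulates, so the response is discontinuous and has long memory.

**(B) Job training.** In the example of Rodemann et al. (2026), a higher predicted risk of unemployment triggers training, which lowers that risk.

## 2 Generalization Under Performativity

Write $\mathscr R(d,\theta)=\mathbb E_{Z\sim d}\,\ell(Z,\theta)$ for the risk, and $G(d)$ for its minimizer over $\Theta=[0,1]^k$. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. All maps are assumed measurable.

**Definition 2.1 (World).** A *world* consists of a distribution $P$ of units and response maps $z_t(u;\theta_{<t})$, where $\theta_{<t}=(\theta_1,\dots,\theta_{t-1})\in(\mathbb R^k)^{t-1}$. Units $u_1,\dots,u_n\sim P$ are drawn independently, once. In round $t$, the learner observes their data $z_t(u_i;\theta_{<t})$ and deploys $\theta_t\in\mathbb R^k$ to everybody. The population distribution $d_t$ is the law of $z_t(u;\theta_{<t})$ for a new $u\sim P$, given the deployed models.

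A unit includes its hidden state and all its private randomness. The definition thus covers stateful transition maps given by Markov kernels, as well as drift and unbounded memory. The learner knows neither $P$ nor the response maps.

**Definition 2.2 (Accuracy).** A run is *$\alpha$-accurate up to $T$* if
$$\max_{t\le T}\|\theta_t-G(d_t)\|_\infty\le\alpha .$$
A learner is *memoryless* if it draws a seed once and then always applies the same function to the seed and the current sample data.

Repeated empirical risk minimization (RERM) is memoryless. General learners may use the whole history and fresh randomness.

### 2.1 On the Meaning of Self-Fulfilling and Self-Negating

Rodemann et al. represent these two reactions by best and worst cases over Wasserstein balls. We use their directional meaning instead: higher predictions push outcomes up, or down.

**Definition 2.3 (Signed Influence Graph).** Consider $k$ groups, with $n$ units sampled independently from each. Outcomes lie in $[0,1]$ and the loss is squared error, so $G(d_t)$ is the vector of group means.

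Let $\Gamma$ be a directed graph on the groups, with self-loops allowed and a sign on each edge. A world is *compatible* with $\Gamma$ if every outcome in group $j$ depends on each past prediction $\theta_{s,l}$ as follows:

- not at all, if there is no edge $l\to j$;
- nondecreasingly, if there is only a positive edge;
- nonincreasingly, if there is only a negative edge;
- arbitrarily, if there are edges of both signs.

A directed cycle is *self-fulfilling* if the product of its signs is positive, and *self-negating* otherwise. We use the same words for one-group worlds with a positive or a negative self-loop.

Three questions arise.

**(Q1)** Can an echo chamber form when sample and population obey the same self-fulfilling law?

**(Q2)** Can a learner prevent it?

**(Q3)** How long can any learner remain accurate, given the signs?

## 3 Generalization Bounds Under Signed Feedback

All proofs are in Appendix A.

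### 3.1 Q1: Retraining Creates Echo Chambers

The correlation attack of adaptive data analysis (Dwork et al., 2015a; Blum and Hardt, 2015) can be carried out by self-fulfilling units.

**Proposition 3.1.** Suppose the learner deploys the sample mean plus fresh, independent, centered noise of variance at most $\sigma^2$. There is a self-fulfilling one-group world with the following property. In some round $t=O(n+\sigma^2n^2)$, the expected sample mean is at least $0.99$ and the expected population mean is at most $0.01$.

RERM therefore fails within $O(n)$ rounds, and fresh noise of bounded variance postpones failure to $O(n^2)$ at best.

### 3.2 Q2: Generalization Under Self-Fulfilling Performativity

Write $G_t(\theta)=G(d_t)$ as a function of the models deployed before round $t$. Fix a deterministic base learner. Let $\widehat G^S_t(\theta)\in[0,1]^k$ be its output on the round-$t$ data of a cohort $S$ of $m$ units.

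**Condition 3.2 (Self-Fulfilling Feedback).** The maps $G_t$ and $\widehat G^S_t$ are nondecreasing in $\theta_{<t}$, for all $t$ and $S$.

**Condition 3.3 (Classical Guarantee).** For every $t$ and every fixed $\theta_{<t}$,
$$\Pr_{S\sim P^m}\big(\|\widehat G^S_t(\theta)-G_t(\theta)\|_\infty>\eta\big)\le\beta .$$

Condition 3.3 concerns i.i.d. data only. Condition 3.2 holds for averages of nondecreasing outcomes. By Topkis (1978), it also holds for ERM with a strongly convex loss whenever the responses are nondecreasing, $\ell$ is submodular in $\theta$, and $\nabla_\theta\ell$ is nonincreasing in $z$.

**Definition 3.4 (Cascade).** Split the sample into $K$ cohorts $S_1,\dots,S_K$ of size $m$. Draw i.i.d. offsets $b_1,\dots,b_K\in[-B,B]^k$ once, and never redraw them. In round $t$, compute $v_j=\widehat G^{S_j}_t(\theta)+b_j$ and deploy
$$\theta_t=\operatorname{clip}\big(v_1,\operatorname{clip}(v_2,\dots\operatorname{clip}(v_{K-1},v_K)\dots)\big),$$
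where, coordinatewise,
$$\operatorname{clip}(v,r)=\min\{\max\{v,r-2B\},\,r+2B\}.$$
We require $B\ge2\eta$, and that the laws of $b_j+\eta\mathbf 1$ and $b_j-\eta\mathbf 1$ have total variation distance at most $1/2$.

The default choice is $B=2\eta$ and $b_j=\xi_j\mathbf 1$, with $\xi_j$ uniform on $[-B,B]$. Offsets uniform on $[-B,B]^k$ with $B=2k\eta$ also qualify. Models may be projected onto $\Theta$ before use, since projection is nondecreasing and can be absorbed into the response maps. Risks below are evaluated after this projection.

**Theorem 3.5 (Transfer Theorem).** Under Conditions 3.2 and 3.3, the cascade is $2KB$-accurate up to $T$ with probability at least
$$1-2KT\beta-\frac{kT}{\eta\,2^{K}} .$$
With the default offsets, its error is at most $4K\eta$.

**Structural insight:** Monotonicity traps the deployed path between two reference paths that do not depend on the first cohort. The second cohort supplies a pair of reference paths inside the first pair, and so on. Each random offset halves the expected difference between the population's responses to the two paths. After logarithmically many cohorts, the last one has no room left to deviate from the population.

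**Corollary 3.6 (Performative Excess Risk).** Let $\ell(z,\cdot)$ be differentiable and $\gamma$-strongly convex, with gradient norm at most $L$. Suppose ERM satisfies Condition 3.2, and let $K=\lceil\log_2(2kTn/\delta)\rceil\le n$. With probability at least $1-\delta$, the cascade is $\alpha$-accurate up to $T$ for
$$\alpha=O\Big(\frac L\gamma\cdot\frac{K^2}{\sqrt n}\Big).$$
On this event, for all $t<T$,
$$\mathscr R(d_{t+1},\theta_t)-\min_{\theta\in\Theta}\mathscr R(d_{t+1},\theta)\le L\big(\|\theta_{t+1}-\theta_t\|_2+\sqrt k\,\alpha\big).$$
For coordinatewise means of nondecreasing $[0,1]$-valued outcomes, one may take $\alpha=O(K^2/\sqrt n)$.

The observable retraining step thus certifies a model's excess risk on the population that has reacted to it. Every unit may react in every round.

**Corollary 3.7 (All VC Classes).** Let $\mathcal H$ have finite VC dimension $V$. Suppose each unit has fixed features, and a binary label that is nondecreasing in the previously deployed classifiers, ordered pointwise. For $T\ge2$, an improper learner with $C(V,\alpha,\delta)\log^4T$ units has excess zero-one risk at most $\alpha$ on $d_t$, relative to $\mathcal H$, in all rounds $t\le T$, with probability at least $1-\delta$.

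Rodemann et al. also ask for finite-sample, stateful bounds on the gap between retraining on the sample and retraining on the population (their RQ4). Under Condition 3.2, a shared random offset gives such a bound.

**Corollary 3.8 (Inferential Gap).** Assume Conditions 3.2 and 3.3 with $m=n$. Let $\xi$ be uniform on $[-\sqrt\eta,\sqrt\eta]$, and define
$$\widehat\theta_t=\widehat G^S_t(\widehat\theta)+\xi\mathbf 1,\qquad\theta^*_t=G_t(\theta^*)+\xi\mathbf 1 .$$
Then $\mathbb E\|\widehat\theta_t-\theta^*_t\|_1\le k(\sqrt\eta+2\eta+2T\beta)$ for all $t\le T$. In the setting of Corollary 3.6, with $k,L,\gamma$ fixed, the expected gap in risk is $O((\log(Tn)/n)^{1/4})$ per round.

### 3.3 Q3: Limits for All Learners

**Theorem 3.9 (Price of Self-Fulfilling Feedback).** There are absolute constants $C,n_0$ such that the following holds for $n\ge n_0$ and $n^{-1/2}\le\alpha\le1/50$.

**(a)** Every learner has a self-fulfilling one-group world in which, with probability at least $1/2$, it is not $\alpha$-accurate up to $n^{C(\alpha^2n)^{1/3}}$.

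**(b)** For memoryless learners, the same holds with $n^{C(\alpha^2n)^{1/4}}$.

The cascade is memoryless. By (b), its error rate $\log^2T/\sqrt n$ is optimal in that class, up to a factor $O(\log^2n)$.

**Theorem 3.10 (Price of Self-Negating Feedback).** Every learner has a self-negating one-group world in which, with probability at least $1/2$, it is not $0.4$-accurate up to $O(n^2)$.

Let $n_\Gamma(T)$ be the least $n$ for which some learner is $\frac1{50}$-accurate up to $T$, with probability at least $2/3$, in every world compatible with $\Gamma$.

**Theorem 3.11 (Trichotomy).** Fix $\Gamma$. There are constants $c,C>0$ such that, for all large $T$:

1. If $\Gamma$ has no directed cycle, then $c\log T\le n_\Gamma(T)\le C\log T$.
2. If $\Gamma$ has directed cycles and all are self-fulfilling, then
$$c\Big(\frac{\log T}{\log\log T}\Big)^3\le n_\Gamma(T)\le C\log^4T .$$
3. If $\Gamma$ has a self-negating cycle, then $c\sqrt T\le n_\Gamma(T)\le\sqrt T\log^CT$.

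The learner in case 2 need not know $\Gamma$.

**Key takeaways:** Self-fulfilling feedback can mislead ordinary retraining, but persistent random offsets and clipping repair it. Under self-negating feedback, no learner can be guaranteed to outlast $O(n^2)$ rounds.

## 4 Illustration on the Running Examples

Suppose that in Example (A) a worse forecast never makes a borrower less likely to default, for any realization of that borrower's private shocks. Then case 2 applies, regardless of cutoffs or accumulated debt. Example (B) has a negative self-loop and falls under case 3. A long-run guarantee for the job center must therefore use more than the direction of the training effect.

Negative edges alone are not the obstacle. Let the groups be competing products, where a high demand forecast for one diverts customers from the others. With two products, the cycle through both is positive, and polylogarithmic samples suffice. With three mutually competing products there is a negative cycle, and $\Omega(\sqrt T)$ units are necessary.

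## 5 Related Work, Limitations and Outlook

**Related work:** The setting and the echo chamber question come from Rodemann et al. (2026). Farina and Perdomo (2026) obtain mixed performative stability under arbitrary responses, using fresh draws in every round. Hardt (2026) studies where retraining converges under strong feedback. Mahrous and Di Pietro (2026) give a spectral threshold for convergence in networks of learners. Our question is instead whether a reused sample stays representative.

The closest positive results are those of Zrnic and Hardt (2019), who obtain logarithmic dependence on $T$ for analysts satisfying contraction conditions. Other polylogarithmic guarantees need a bounded data universe or few rounds of adaptivity (Dwork et al., 2015a,b). In that language, Theorem 3.5 answers $T$ statistical queries from $\operatorname{polylog}T$ samples whenever the queries depend monotonically on earlier answers. We know of no earlier result of this kind. For unrestricted analysts, even $b$ random bits support only $\widetilde O(n+b)$ queries (Cohen et al., 2026).

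Several ingredients are borrowed:

- Consulting a second sample only upon disagreement is the idea behind Thresholdout (Dwork et al., 2015b).
- Comparison arguments and the role of negative cycles are classical for monotone systems (Harary, 1953; Sontag, 2007).
- Lemma A.2 adapts the slice-function idea of Berkowitz (1982).
- Identifying a sample by fingerprinting is due to Hardt and Ullman (2014) and Steinke and Ullman (2015). Our hybrid tests follow Boneh and Shaw (1998).

**Limitations:** Units interact only through deployed models, so direct congestion effects are excluded. Monotonicity must hold exactly, and general linear or logistic regression need not satisfy Condition 3.2. Accuracy means tracking the population risk minimizer, which implies neither convergence nor performative optimality. The lower bounds use artificial, discontinuous worlds. Constants are large, especially in Corollary 3.7, so the gain over $\sqrt T$ is asymptotic.

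**Outlook:** For learners with memory, we do not determine the exponent between $3$ and $4$ in case 2. It is also open whether a small fraction of non-monotone units can be tolerated.

## 6 Summary and Conclusion

The signs of the feedback loops separate three regimes of learning from a sample drawn once. When every loop is self-fulfilling, a sample of polylogarithmic size remains informative throughout retraining, at any feedback strength. This is possible exactly when the influence graph has no self-negating cycle.

## Impact Statement

This work is theoretical. A self-fulfilling prediction can be accurate and still harm the people it describes, and our guarantees concern accuracy only.

## A Proofs

### A.1 Proof of Proposition 3.1

Let a unit's first $T_0$ outcomes $y_t$ be independent fair bits. Its next outcome is the indicator of
$$\sum_{t\le T_0}y_t\big(\theta_t-\tfrac12\big)>\frac{T_0}{8n},$$
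which is nondecreasing in the models.

The summands are independent, with variance at most $1/(4n)+\sigma^2$. Their mean is $1/(4n)$ for a sampled unit and $0$ for a new one. By Chebyshev's inequality, a sampled unit gets outcome $0$, or a new unit gets outcome $1$, each with probability at most $(16n+64\sigma^2n^2)/T_0$. Choose $T_0$ to make this at most $0.01$. ∎

### A.2 Proof of Theorem 3.5

We use the following *comparison principle*, which is immediate by induction on $t$. Let $\Psi_t$ be a nondecreasing function of the first $t-1$ entries of a path. If $\theta_t=\Psi_t(\theta)$ and $\theta'_t\ge\Psi_t(\theta')$ for all $t\le T$, then $\theta\le\theta'$. The same holds with both inequalities reversed.

Set $F_1(v_1)=v_1$ and
$$F_{j+1}(v_1,\dots,v_{j+1})=F_j\big(v_1,\dots,v_{j-1},\operatorname{clip}(v_j,v_{j+1})\big).$$
Each $F_j$ is nondecreasing. Write $v_{j,t}(\theta)=\widehat G^{S_j}_t(\theta)+b_j$, so that the cascade deploys $F_K(v_{1,t}(\theta),\dots,v_{K,t}(\theta))$.

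**Step 1: Reference paths.** For $c\in\mathbb R^k$, let $\theta^{j,c}$ be the path solving
$$\theta_t=F_j\big(v_{1,t}(\theta),\dots,v_{j-1,t}(\theta),\,G_t(\theta)+c\big).$$
It depends only on $c$ and on the cohorts and offsets with index below $j$. By comparison, it is nondecreasing in $c$. Put
$$\overline\theta^j=\theta^{j,\,b_j+\eta\mathbf 1},\qquad\underline\theta^j=\theta^{j,\,b_j-\eta\mathbf 1}.$$

Let $E_j$ be the event that $\|\widehat G^{S_j}_t-G_t\|_\infty\le\eta$ on both paths, for all $t\le T$. Both paths are independent of $S_j$, so Condition 3.3 gives $\Pr(E_j^c)\le2T\beta$.

**Step 2: The paths are nested.** We claim that on $E_j$, for $j<K$ and every $b\in[-B,B]^k$,
$$\underline\theta^j\le\theta^{j+1,\,b-\eta\mathbf 1}\le\theta^{j+1,\,b+\eta\mathbf 1}\le\overline\theta^j.\tag{1}$$

Let $g=G_t(\overline\theta^j)$ and $v=v_{j,t}(\overline\theta^j)$. On $E_j$ we have $v\le g+b_j+\eta\mathbf 1$. Since $b-2B\mathbf 1\le b_j$,
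$$\operatorname{clip}(v,\,g+b+\eta\mathbf 1)\le\max\{v,\;g+b+\eta\mathbf 1-2B\mathbf 1\}\le g+b_j+\eta\mathbf 1 .$$
Hence the map that generates $\theta^{j+1,b+\eta\mathbf 1}$, evaluated on $\overline\theta^j$, is at most $\overline\theta^j_t$. Comparison gives the last inequality of (1). The first is symmetric, and the middle one is monotonicity in $c$.

**Step 3: The width halves.** Fix a round $t$ and a coordinate $i$, and let
$$D_j=G_{t,i}(\overline\theta^j)-G_{t,i}(\underline\theta^j)\ge0 .$$
Condition on the cohorts and offsets up to index $j$, and suppose $E_j$ holds. The function $\phi(c)=G_{t,i}(\theta^{j+1,c})$ is now fixed. By (1), its values at all points $b\pm\eta\mathbf 1$ lie in one interval of length $D_j$. The total variation requirement therefore gives
$$\mathbb E_{b_{j+1}}D_{j+1}=\mathbb E\,\phi(b_{j+1}+\eta\mathbf 1)-\mathbb E\,\phi(b_{j+1}-\eta\mathbf 1)\le D_j/2 .$$

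Likewise $\mathbb ED_1\le1/2$, because $G_{t,i}$ takes values in $[0,1]$. By induction,
$$\mathbb E\big[D_K\,\mathbb I(E_1\cap\dots\cap E_{K-1})\big]\le2^{-K}.$$
Apply Markov's inequality and a union bound over $(t,i)$. With the probability stated in the theorem, all $E_j$ hold and $D_K\le\eta$ for every $(t,i)$.

**Step 4: The deployed path.** Work on this event. By $E_K$ and comparison, the deployed path satisfies $\underline\theta^K\le\theta\le\overline\theta^K$. Thus
$$\widehat G^{S_K}_t(\theta)\le\widehat G^{S_K}_t(\overline\theta^K)\le G_t(\overline\theta^K)+\eta\mathbf 1\le G_t(\underline\theta^K)+2\eta\mathbf 1\le G_t(\theta)+2\eta\mathbf 1 ,$$
and symmetrically from below. Each clip returns a value within $2B$ of its second argument. Consequently,
$$\|\theta_t-G_t(\theta)\|_\infty\le2B(K-1)+B+2\eta\le2KB.\qquad∎$$

### A.3 Proofs of Corollaries 3.6–3.8

**Corollary 3.6.** Let $\widehat d$ be the empirical law of $m$ i.i.d. draws from $d$. Strong convexity and the first-order optimality conditions give
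$$\gamma\|G(\widehat d)-G(d)\|_2\le\|\nabla\mathscr R(\widehat d,G(d))-\nabla\mathscr R(d,G(d))\|_2 .$$
The right side has mean at most $L/\sqrt m$ and bounded differences $2L/m$. By McDiarmid's inequality, Condition 3.3 holds with
$$\eta=\frac{L}{\gamma\sqrt m}\big(1+\sqrt{2\log(1/\beta)}\big).$$
For coordinatewise means, Hoeffding's inequality gives $\eta=\sqrt{\log(2k/\beta)/(2m)}$.

Take $m=\lfloor n/K\rfloor$ and $\beta=\delta/(4KT)$, so that $\log(2k/\beta)=O(K)$. In both cases $\eta\ge1/n$, using $L\ge\gamma/2$ in the first. Theorem 3.5 gives the stated accuracy with failure probability at most $\delta$. Finally, the excess risk is at most $L\|\theta_t-G(d_{t+1})\|_2$, and the triangle inequality through $\theta_{t+1}$ concludes. ∎

**Corollary 3.7.** Set aside $m_0=O((V\log(2/\alpha)+\log(2/\delta))/\alpha)$ units. Keep one hypothesis for each labeling that $\mathcal H$ induces on their features. With probability at least $1-\delta/2$, every $h\in\mathcal H$ disagrees with some kept hypothesis on feature mass at most $\alpha/2$ (Alon et al., 2019, Section 3).

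The kept hypotheses partition the feature space into $k$ cells, with $k$ bounded in terms of $m_0$. On the remaining units, run the cascade for the means
$$G_{t,c}=\tfrac12+\tfrac12\,\mathbb E_{d_t}\big[(2y-1)\,\mathbb I(x\in c)\big],$$
and predict $1$ on cell $c$ exactly when $\theta_{t,c}>1/2$. Condition 3.2 holds because features are fixed and thresholding is nondecreasing.

A wrong decision on cell $c$ costs $2|G_{t,c}-\frac12|\le2|\theta_{t,c}-G_{t,c}|$. The excess risk is therefore at most $\alpha/2+2k\|\theta_t-G_t\|_\infty$. Apply the last statement of Corollary 3.6 with confidence $1-\delta/2$. ∎

**Corollary 3.8.** Use the level-one reference paths of Appendix A.2 with $b_1=\xi\mathbf 1$. On $E_1$, both $\widehat\theta$ and $\theta^*$ lie between $\underline\theta^1$ and $\overline\theta^1$. In coordinate $(t,i)$ these reference paths differ by $2\eta+D_1$. The total variation distance is now at most $\sqrt\eta$, so $\mathbb ED_1\le\sqrt\eta$.

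Outside $E_1$, each coordinate of $\widehat\theta_t-\theta^*_t$ is at most $1$ in absolute value. Summing over coordinates proves the first claim. For the second, take $\beta=1/(Tn)$ and use that the loss is Lipschitz. ∎

### A.4 Tools for the Lower Bounds

In Appendices A.5–A.7 the population is uniform on $[N]$, and $S$ is the set of sampled units. The outcomes of a round form a vector $x\in[0,1]^N$, of which the learner sees only coordinates in $S$.

Our worlds react only to the bits $a_t=\mathbb I(\theta_t>1/2)$. They use random coins. If a learner fails with probability at least $1/2$ on average over the coins, it does so for some fixed coins, and these define a world.

**Lemma A.1.** Let $\mathcal D\subseteq\{0,1\}^t$. Suppose $q:\mathcal D\to[0,1]^N$ satisfies $q(a)=q(a')$ whenever $a\le a'$ both lie in $\mathcal D$. Then $q$ has a nondecreasing extension to $\{0,1\}^t$, and also a nonincreasing one. Both are binary if $q$ is.

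*Proof.* Take the coordinatewise maximum of $q(a')$ over $a'\in\mathcal D$ with $a'\le a$, respectively $a'\ge a$. An empty maximum is $0$. ∎

A *reader* examines a bit string in stages. In each stage it evaluates a finite list of nondecreasing Boolean functions, chosen using only the results of earlier stages. Its *signature* lists the number of functions that return $1$ in each stage.

**Lemma A.2.** Fix a reader and a signature. Any $[0,1]^N$-valued function of the reader's results, restricted to strings with that signature, has a nondecreasing extension.

*Proof.* Let $a\le a'$ have the given signature, and suppose their results agree before some stage. That stage then uses the same list for both. Every function equal to $1$ on $a$ equals $1$ on $a'$, and the counts agree, so the results agree again. By induction all results agree, and Lemma A.1 applies. ∎

A self-fulfilling world can thus compute any function of the results, provided it guesses the signature.

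In both parts of Theorem 3.9, set $N=n^2$ and fix the sample and the learner's coins. Consider $x$ with independent Bernoulli coordinates, whose parameters we call *biases*. Call $x$ *typical* if its average is within $\alpha/2$ of its expectation. By Hoeffding's inequality, this fails with probability at most $2e^{-n/2}$. Since $n/N\le\alpha/50$, an $\alpha$-accurate answer to a typical $x$ obeys the following rules.

- **(H)** If all biases equal $\frac12+2\alpha$, then $a=1$.
- **(L)** If all but at most $n$ biases are at most $\frac12-2\alpha$, then $a=0$.

### A.5 Proof of Theorem 3.9(a)

The world lowers the population's bias in small steps. At each step it holds back the units on which the learner's answer depends. Set
$$J=\lceil8(\alpha^2n)^{1/3}\rceil,\quad\Delta=\frac{8\alpha}J,\quad R=nJ+1,\quad M=(J+1)(N+1),$$
$$\zeta=\frac1{10nJ},\quad s=\frac{400RM}{\zeta^2},\quad W=100RMs,\quad T_0=sM(W+1)^J .$$
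There are $R$ blocks of $T_0$ rounds. Since $R,M,s,W$ are polynomial in $n$, the total is $n^{O(J)}$.

**Step 1: Test distributions.** The world maintains sets $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_J\subseteq[N]$. They are initially empty and change only between blocks. *Layer* $i$ is $A_i\setminus A_{i-1}$, and it is *small* if it has at most $2n/J$ elements.

Let $p_0=\frac12+2\alpha$. Put $p_i=p_{i-1}-\Delta$ if layer $i$ is small, and $p_i=p_{i-1}$ otherwise. For $0\le j\le J$ and $0\le h\le N$, let $Q_{j,h}$ be the product law with

- bias $p_{i-1}$ on layer $i$, for each $i\le j$;
- bias $p_j-\Delta\,\mathbb I(u\le h)$ at each $u\notin A_j$.

If $j<J$ and layer $j+1$ is small, define $Q'_{j,h}$ in the same way, but with bias $p_j$ on all of layer $j+1$. Then
$$Q'_{j,0}=Q_{j,0},\qquad Q'_{j,N}=Q_{j+1,0}.\tag{2}$$
If layer $j+1$ is not small, then $Q_{j+1,0}=Q_{j,0}$.

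All biases lie in $[\frac14,\frac34]$. The density $\Lambda_{j,h}=dQ'_{j,h}/dQ_{j,h}$ therefore satisfies
$$\mathbb E_{Q_{j,h}}\Lambda_{j,h}^2\le\big(1+\tfrac{16}3\Delta^2\big)^{2n/J}\le e^{4/3}<4.\tag{3}$$

**Step 2: The world.** Each round independently draws a uniform *type* $(j,h)$, a uniform *guess* in $\{0,\dots,W\}^J$, and $N$ uniform variables in $[0,1]$. We call $j$ its *level*.

Validity is defined recursively over blocks. Let $w_i$ be the number of valid level-$i$ rounds in earlier blocks that had $a_t=1$. A level-$j$ round is *valid* if its guess is $(w_0,\dots,w_{j-1},0,\dots,0)$. In a valid round, $x_t\sim Q_{j,h}$ is generated by thresholding the uniform variables.

After a block, for each $j<J$ whose layer $j+1$ is small, compute
$$\widehat\pi_{j,h}=\frac1s\sum_ta_t\,\Lambda_{j,h}(x_t),$$
summing over the block's valid rounds of type $(j,h)$. *Accuse* each $h\in[N]\setminus A_{j+1}$ with $|\widehat\pi_{j,h}-\widehat\pi_{j,h-1}|>2\zeta$. Once all estimates are computed, add each unit accused at level $j$ to $A_{j+1},\dots,A_J$.

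**Step 3: The world is self-fulfilling.** Fix the coins. The rules above make sense for every bit string and never use the outcomes of invalid rounds. By induction over blocks, the following are determined by the bits of valid rounds of level below $i$ in earlier blocks:

- the sets $A_1,\dots,A_i$;
- which level-$i$ rounds are valid;
- the outcomes in those rounds.

For a level-$j$ round, consider the reader whose stage $i=0,\dots,j-1$ reads the bits of all valid level-$i$ rounds in earlier blocks. Its signature is $(w_0,\dots,w_{j-1})$. The strings that make the round valid are therefore either none or exactly those with one given signature. On them, $x_t$ is a function of the reader's results.

Define $x_t$ on all other strings by the nondecreasing binary extension of Lemma A.2.

**Step 4: The estimates are accurate.** Given the past, $a_t=f_t(x_t)$ for a Boolean function $f_t$ that depends only on coordinates in $S$. For a given block, put
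$$\pi(Q)=\frac1{T_0}\sum_t\mathbb E_{x\sim Q}f_t(x).$$

Given the past, a round is valid and of a given type with probability at most $s/T_0$. Equality holds if the block starts with all $w_i\le W$. The expected number of valid rounds is thus at most $RMs$. With probability at least $0.99$, no $w_i$ ever exceeds $W$.

Consider a block that starts with all $w_i\le W$. The contribution of round $t$ to $\widehat\pi_{j,h}$ has conditional mean $T_0^{-1}\mathbb E_{Q'_{j,h}}f_t$. By (3), its conditional variance is at most $4/(sT_0)$. Martingale differences are orthogonal, so
$$\mathbb E\big(\widehat\pi_{j,h}-\pi(Q'_{j,h})\big)^2\le4/s .$$
The same bound holds for two further estimates:

- $s^{-1}\sum(1-a_t)$ over valid rounds of type $(0,0)$, which estimates $1-\pi(Q_{0,0})$;
- $s^{-1}\sum a_t$ over valid rounds of type $(J,0)$, which estimates $\pi(Q_{J,0})$.

There are at most $RM$ estimates in total. By Chebyshev's inequality, the probability that one of them, in such a block, errs by more than $\zeta$ is at most $4RM/(s\zeta^2)=0.01$. For large $n$, the probability of an atypical valid round is at most $2RMs\,e^{-n/2}\le0.01$.

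Hence, with probability at least $0.97$, all estimates are within $\zeta$ and all valid rounds are typical.

**Step 5: The learner fails on this event.** If $h\notin S$ or $h\in A_{j+1}$, then $\pi(Q'_{j,h})=\pi(Q'_{j,h-1})$. So only sampled units are accused, and $\sum_i|A_i|\le nJ$ throughout. Every block with an accusation increases this sum, so some block has none.

In that block, $|\pi(Q'_{j,h})-\pi(Q'_{j,h-1})|\le4\zeta$ for every $h\in S$. Telescoping with (2) gives
$$|\pi(Q_{0,0})-\pi(Q_{J,0})|\le4nJ\zeta=0.4 .$$

Since $|A_J|\le n$, at least $J/2$ layers are small, and so $p_J\le\frac12-2\alpha$. If the learner were accurate throughout, (H) and (L) would make both further estimates zero. That would give $\pi(Q_{0,0})\ge1-\zeta$ and $\pi(Q_{J,0})\le\zeta$, a contradiction. ∎

### A.6 Proof of Theorem 3.9(b)

Now $a=f(x)$ for one fixed function $f$ of the coordinates in $S$. The world can therefore search for rare inputs with $f=1$ and replay them. We first describe an unrestricted attack and then make it self-fulfilling. Set
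$$J=\lceil9(\alpha^2n)^{1/4}\rceil,\qquad\Delta=4\alpha/J .$$

The attack keeps a bias $p$ and a set $A\subseteq S$ of units with frozen outcomes. Let $Q_q$ use the frozen outcomes on $A$ and independent bits of bias $q$ elsewhere. Write $\pi(q)=Q_q(f=1)$. The attack maintains the invariant $\pi(p)\ge1/2$.

Start with $A=\emptyset$ and $p=\frac12+2\alpha$, and present $n$ draws from $Q_p$. If the invariant is false, the learner violates (H) with probability $1-o(1)$. Otherwise, repeat the following phase (Steps 1–3) until $p\le\frac12-2\alpha$.

**Step 1: Choose a bias.** If $\pi\ge e^{-J}$ throughout $[p-\Delta,p]$, take $q=p-\Delta$.

Otherwise call the phase *steep*. Apply the mean value theorem between $p$ and the largest point of this interval where $\pi=e^{-J}$. It gives a point with $\pi\ge e^{-J}$ and $(\log\pi)'\ge(J-1)/\Delta$.

On $[\frac14,\frac34]$, the log-likelihood of at most $n$ bits has first derivative bounded by $4n$ and second derivative bounded by $16n$. Hence $|(\log\pi)'|\le4n$ and $|(\log\pi)''|\le32n^2$. For large $n$, some grid point $q=p-i\Delta/n^3$ with $0\le i\le n^3$ thus satisfies
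$$\pi(q)\ge e^{-J-1},\qquad(\log\pi)'(q)\ge\frac J{2\Delta}.\tag{4}$$

In both cases, the grid index of $q$ is given to the attack as *advice*.

**Step 2: Find the relevant units.** Present $n^3+1$ lists of independent draws from $Q_q$. Each has length $2^H$, where $H=\lceil\log_2(ne^{J+1})\rceil$. A list contains no input with $f=1$ with probability at most $e^{-n}$, and in that case the attack aborts. Otherwise, the first such inputs $x^0,\dots,x^{n^3}$ are independent with law $Q_q(\cdot\mid f=1)$.

For each $l\ge1$ and $u\notin A$, present $x^l$ with coordinate $u$ flipped. Let $I$ be the set of $u$ for which some flip gives $f=0$. Then $I\subseteq S\setminus A$.

Call $u$ *pivotal* at $x$ if flipping it changes $f(x)$, and put $\iota_u=Q_q(u\text{ pivotal}\mid f=1)$. A unit with $\iota_u>n^{-2}$ is missed with probability at most $e^{-n}$. So, except with probability $ne^{-n}$,
$$\sum_{u\notin A\cup I}\iota_u\le1/n.\tag{5}$$
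Pivotality of $u$ does not depend on $x_u$, which gives
$$q(1-q)\,Q_q(u\text{ pivotal})\le\pi(q)\,\iota_u.\tag{6}$$

**Step 3: Freeze them.** Let $g(x_I)=Q_q(f=1\mid x_I)$. The vector $x^0$ is independent of $I$. The Efron–Stein inequality, (6) and (5) yield
$$\mathbb E\big[1-g(x^0_I)\big]=\frac{\mathbb E_{Q_q}\operatorname{Var}(f\mid x_I)}{\pi(q)}\le\sum_{u\notin A\cup I}\frac{q(1-q)\,Q_q(u\text{ pivotal})}{\pi(q)}\le\frac1n .$$
Freeze $I$ at $x^0_I$, add it to $A$, and set $p=q$. By Markov's inequality, the invariant is restored with probability at least $1-2/n$.

**Step 4: Few phases are steep.** Consider a steep phase before its update. For $u\notin A$, let $\mu_u=\mathbb E_{Q_q}[x_u-q\mid f=1]$. Then
$$(\log\pi)'(q)=\frac{\sum_{u\notin A}\mu_u}{q(1-q)}.$$

We bound the $\mu_u$ in two ways. First, $|\mathbb E[f\cdot(x_u-q)]|\le q(1-q)\,Q_q(u\text{ pivotal})$, so (6) gives $|\mu_u|\le\iota_u$. Second, relative entropy with respect to a product law is at least the sum of the marginal relative entropies. With Pinsker's inequality, this gives
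$$2\sum_u\mu_u^2\le\log\frac1{\pi(q)}\le2J .$$

Use Cauchy–Schwarz on $I$ and (5) elsewhere. Together with (4), we obtain
$$\frac J{2\Delta}\le\frac{16}3\Big(\sqrt{|I|J}+\frac1n\Big),\qquad\text{hence}\qquad|I|\ge\frac J{256\Delta^2}=\frac{J^3}{4096\alpha^2}>\frac nJ .$$

The sets $I$ of different phases are disjoint subsets of $S$, so fewer than $J$ phases are steep. Every other phase lowers $p$ by $\Delta$. Within $2J$ phases we therefore reach $p\le\frac12-2\alpha$ with $\pi(p)\ge1/2$.

Now present $n$ draws from $Q_p$. Except with exponentially small probability, one of them makes the learner violate (L). Overall, the attack succeeds with probability $1-O(J/n)$.

**Step 5: Make the attack self-fulfilling.** Pad all batches to fixed lengths. Each phase needs three reader stages:

1. For each list and each $i\le H$, test whether its first $2^i$ bits contain a $1$.
2. For each list, read all bits of the shortest such prefix.
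3. Read the bits of all flipped inputs.

Stages 1 and 3 evaluate polynomially many functions. In stage 2, the first $1$ has expected position at most $1/\pi(q)$, and the prefix is less than twice that position. So the prefix contains at most two $1$s in expectation. By Markov's inequality, with probability at least $0.99$ all signature entries are bounded by a fixed polynomial in $n$.

There are $n^{O(J)}$ combinations of advice and signatures obeying this bound. For each combination, run a separate copy of the attack with the same coins. Within a copy, define each outcome vector by the extension of Lemma A.2 for the part of the signature read so far.

The resulting world is self-fulfilling and lasts $n^{O(J)}$ rounds. Because $f$ does not change over time, the copy with the correct advice and signature reproduces the attack exactly. ∎

### A.7 Proof of Theorem 3.10

We use Theorem 2.2 of Steinke and Ullman (2015), with $N=100n$, robustness parameter $0$ and false accusation parameter $1/100$.

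> For large $n$, there is a randomized tracer for the following game of $O(n^2)$ steps. A pirate holds a set of $n$ users in $[N]$, unknown to the tracer. In each step, the tracer chooses $c\in\{0,1\}^N$. The pirate sees the entries of its users that have not yet been accused, and returns a bit. The tracer may then accuse users. Against every pirate, with probability at least $0.9$, at most $n$ other users are accused, and in some step the returned bit differs from all $N$ entries of $c$.

We may assume that $n$ is large, since a learner can ignore extra units. Consider first an ideal interaction.

- In round $2j-1$, the tracer makes its $j$-th step. Unaccused units show $c_u$, accused units show $1/2$, and the tracer receives $a_{2j-1}$.
- In round $2j$, all units show $1-a_{2j-1}$.

Pad $S$ to size $n$. The learner then defines a pirate, which can simulate the even rounds itself. With probability at least $0.9$, at most $2n=N/50$ units are accused, and some bit contradicts a constant vector $c$. In that round the population mean is within $0.01$ of the constant, so the learner's error is at least $0.49$.

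No two strings of equal length that satisfy $a_{2i}=1-a_{2i-1}$ for all $i$ are comparable. By Lemma A.1, the odd-round outcomes extend from these strings to nonincreasing functions. The even-round outcomes are already nonincreasing.

This self-negating world agrees with the ideal interaction until some $a_{2i}\ne1-a_{2i-1}$. That event is itself an error of at least $1/2$. ∎

### A.8 Proof of Theorem 3.11

**Upper bound in case 1.** Use RERM. Condition on the samples of the ancestors of a group. Its outcomes in each round are then i.i.d. Hoeffding's inequality and a union bound over $kT$ means finish the proof.

**Upper bound in case 2.** Run the cascade on the group means, with offsets uniform on $[-B,B]^k$ and $B=2k\eta$. It then acts separately on each group, with independent offsets.

Fix a strongly connected component, and condition on the samples and offsets of its ancestors outside it. This fixes all outside predictions that affect the component.

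Every closed walk decomposes into cycles and hence has positive sign. Choose a root in the component, and let $\tau_j$ be the sign of a walk from the root to $j$. This is well defined, since any two such walks can be closed by the same return walk. Every edge $l\to j$ in the component then has sign $\tau_l\tau_j$.

In groups with $\tau_j=-1$, replace outcomes $y$ by $1-y$ and predictions $\theta$ by $1-\theta$. Condition 3.2 now holds on the component. The cascade commutes with these reflections, up to sign changes of the offsets that preserve their law.

Apply Theorem 3.5 to each component, with the parameters for means from Appendix A.3 and $\delta=1/(3k)$. The error is $O(k\log^2(kTn)/\sqrt n)$, so $n=O(\log^4T)$ suffices.

**Upper bound in case 3.** The group means are $kT$ adaptively chosen expectations of $[0,1]$-valued functions. For constant accuracy and confidence, noisy empirical means answer $q$ such queries from $O(\sqrt q\operatorname{polylog}q)$ samples (Bassily et al., 2016).

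**Lower bound in case 1.** Draw $p_t$ independently and uniformly from $\{\frac14,\frac34\}$, and give one group independent Bernoulli$(p_t)$ outcomes. Given the data, either value has posterior probability at least $1/(1+3^n)$. No prediction is accurate for both. The success probability is thus at most $(1-1/(1+3^n))^T$, which forces $n=\Omega(\log T)$.

**Lower bounds in cases 2 and 3.** Take a simple cycle $1\to2\to\dots\to r\to1$ of the relevant sign, with edge signs $s_1,\dots,s_r$. We run a one-group world from Appendix A.5 or A.7 in group 1, slowed down by a factor $r$.

After each of its rounds, the bit of group 1 is passed around the cycle. For $i=2,\dots,r$ in consecutive rounds, all units of group $i$ show the last predicted bit of group $i-1$, negated if $s_{i-1}=-1$. Group 1 then takes the predicted bit of group $r$, negated if $s_1\cdots s_{r-1}=-1$, as its input bit. All other outcomes are zero.

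The one-group world is monotone with sign $s_1\cdots s_r$, so group 1 depends on group $r$ with sign $s_r$. The construction is therefore compatible with $\Gamma$.

A learner for $\Gamma$ yields a one-group learner, because the data of all other groups can be simulated from its own predictions. As long as the learner for $\Gamma$ is accurate, every bit is passed correctly and the two interactions coincide. Theorems 3.9(a) and 3.10 thus limit its horizon to $k\,n^{O(n^{1/3})}$ and $O(kn^2)$, respectively. Solving for $n$ gives the stated bounds. ∎
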